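# SUBMODULAR FLOWS WITH CONNECTIVITY CONSTRAINTS IN RANDOMIZED TIME $k^{O(1)}m^{1+o(1)}$

Claude

*Autonomous unpublished manuscript*

In many applications of submodular flows to graphs, the submodular function is a cut function minus a constant $k$, or the rank function of a graph. We solve the minimum cost submodular flow problem for any direct sum of translated integer multiples of such functions, over an arbitrary flow network, in time $k^{O(1)}m^{1+o(1)}$. Here $m$ is the total size of the graphs, the data are polynomially bounded integers, and the answer is correct with high probability. The multipliers do not enter the time bound. Under the same conventions, $m^{1+o(1)}$ time suffices for weighted graphic matroid intersection, and for a cheapest capacitated $h$-fold covering of the directed cuts of a digraph, with $h$ part of the input.

**1. Introduction.** The submodular flow model of Edmonds and Giles [9] unites network flows, polymatroid intersection, directed cut coverings and graph orientations. Cunningham and Frank [6], building on [12], solved it in polynomial time by combinatorial steps, given an oracle for exchange capacities. They pointed out that in the main applications the oracle is itself a combinatorial computation. Ordinary minimum cost flows can now be found in almost-linear time [5], [3]. It is natural to ask whether submodular constraints that come from graphs make the problem appreciably harder.

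The known bounds are far from linear. The general cutting plane method of [23] uses about $n^2$ function evaluations and $n^3$ further operations on $n$ nodes. For directed cut coverings, Frank's algorithm [11] was improved by Gabow [14], [15], whose scaling method costs about $\min(m^{1/2},n^{2/3})$ transitive closure computations. Nalam and Saranurak [26] do better when the optimum is small. These bounds, and those for cheapest $k$-arc-connected orientations [14], [20], are at least quadratic even on sparse graphs. Weighted graphic matroid intersection takes about $m\sqrt n$ steps [17]. Two related problems have recently been solved much faster: directed minimum cut in almost-linear time [10], and minimum cost packing of $k$ arborescences in time $\tilde O(km+k^4n)$ [28].

We give one algorithm for a whole class of submodular flow problems. The flow network is arbitrary, and its nodes are divided into blocks. The net inflow on a block must lie in a translated multiple of one of two kinds of polytope: a spanning tree polytope, or the polytope of a cut function minus a constant $k$. For polynomially bounded integer data, an optimal flow is found with high probability in time $k^{O(1)}m^{1+o(1)}$. Covering every directed cut $h$ times is a case with $k=1$, whatever the value of $h$.

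The result has limits. The algorithm is Monte Carlo and returns no dual solution. It does not apply to a function given only by an oracle. For orientations with arc costs it is almost linear only when $k=m^{o(1)}$, and we do not know how to remove the dependence on $k$.

Our strategy is to keep an integer point in each block polytope, without asking that these points be the boundary of a flow of the given network. Near its point, each polytope is replaced by a slightly larger one described by a sparse network. We solve the resulting ordinary flow problem, and each block then takes a random step towards the solution. An optimal potential, which is never computed, shows that the expected error decreases geometrically. Since the blocks move independently, no augmenting paths have to be coordinated.

Several ingredients have predecessors. Our networks take the place of the jumping arcs of [6]. Submodular functions were approximated by cut functions in [7], and Axiotis et al. [2] used such approximations to obtain geometric convergence through fractional points, at a cost polynomial in the size of a block. Gabow [15] used centroids to represent tight sets. For $k=1$, Georgiadis et al. [18] describe the jumping arcs by reachability in two auxiliary graphs; we need a single graph that also approximates capacities. Our rounding procedure performs many pipage-type steps (see [4]) at once, and selects them by the cut-matching game [22], [24].

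Throughout, graphs have no loops, and capacities are nonnegative integers. We write $\bar X$ for the complement of a node set $X$, and $\rho_D(X)$ for the capacity of the arcs of $D$ entering $X$. For a vector $z$ put $z(X)=\sum_{v\in X}z(v)$. Unit vectors are denoted by $\chi_v$. For a flow $x$, $\lambda_x(v)$ is the inflow minus the outflow at $v$.

"With high probability" means with probability at least $1-m^{-c}$, for any prescribed constant $c$. A randomized routine may *fail*, possibly unnoticed. In the expectation of a nonnegative quantity, failed runs are counted as zero. Logarithmic and $m^{o(1)}$ factors always refer to the size $m$ of the whole input, so that time bounds can be summed over disjoint parts.

**2. Submodular flows.** For a capacitated digraph $D$ on a node set $W$ and an integer $k\ge1$, the *connectivity polytope* is
$$P(D,k)=\{z\in R^W:\ z(W)=0,\quad z(X)\le\rho_D(X)-k\ \text{ for }\emptyset\ne X\subsetneq W\}.$$
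The right-hand side is submodular on crossing pairs. The *tree polytope* of a connected graph is the convex hull of the incidence vectors of its spanning trees.

Let $G=(V,E)$ be a digraph, and let $V$ be partitioned into *blocks* $V_i$. For each block we are given a vector $q_i$, a number $h_i\ne0$, and a polytope $P_i\subseteq R^{V_i}$. This is either a connectivity polytope $P(D_i,k_i)$, or the tree polytope of a graph whose edges are indexed by $V_i$. The problem is
$$\min cx\quad\text{subject to}\quad f\le x\le g,\qquad \lambda_x|_{V_i}\in q_i+h_iP_i\ \text{ for all } i. \tag{1}$$
A connectivity block with one node is an ordinary node with prescribed net inflow. Let $m$ be the total number of nodes and arcs in all the given graphs. Let $k$ be the largest $k_i$, or $1$ if there is none.

THEOREM 1. *Suppose that all data of* (1) *are integers of absolute value $m^{O(1)}$. There is a randomized algorithm, running in time $k^{O(1)}m^{1+o(1)}$, which with high probability finds an integer optimal solution or correctly reports infeasibility.*

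COROLLARY 2. *For polynomially bounded integer data, the following can be found with high probability whenever they exist.*

(a) *In time $m^{1+o(1)}$, a cheapest integer vector $0\le x\le g$ on the arcs of a weakly connected digraph that gives every directed cut weight at least $h$. Here $h\ge1$ is part of the input.*

(b) *In time $k^{O(1)}m^{1+o(1)}$, a cheapest $k$-arc-connected orientation of a mixed graph, subject to lower and upper bounds on the in-degrees.*

(c) *In time $m^{1+o(1)}$, a cheapest common spanning tree of two graphs with the same edge labels.*

PROOF. (a) Let $D$ be the digraph with all capacities equal to $g(E)+1$. The covering condition is $\lambda_x\in hP(D,1)$.

(b) Orient the undirected edges arbitrarily, obtaining $D$, and let $x\in\{0,1\}^E$ indicate which of them are reversed. The connectivity condition is $\lambda_x\in P(D,k)$. To impose degree bounds, let $x$ flow on ordinary copies $v'$ of the nodes. Join $v'$ to the block node $v$ by an arc, which then carries the decrease of the in-degree of $v$ and can be bounded.

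(c) Use the two tree polytopes with multipliers $-1$ and $1$, and join corresponding elements by arcs of capacity one. ∎

By planar duality, (a) includes covering every directed cycle of a planar digraph $h$ times at minimum cost. For $h=1$ this is the feedback arc set problem.

We recall some standard facts; see [13] and [6, §2]. A *base polytope* has the form
$$B(b)=\{z:\ z(W)=b(W),\ z(X)\le b(X)\text{ for }X\subseteq W\},$$
where $b$ is fully submodular and $b(\emptyset)=0$. Tree polytopes and nonempty connectivity polytopes are integral base polytopes. This class is closed under reflection, products, faces, and nonempty intersection with an integer box. For integer-valued $b,b'$, each integer point of $B(b+b')$ is a sum of integer points of $B(b)$ and $B(b')$. The feasible region of (1) is an integral polytope [9].

Two results on ordinary flows will be used. With polynomially bounded integer data, a minimum cost flow can be found in time $m^{1+o(1)}$ [3]. A fractional circulation can be rounded in time $O(m\log m)$, each arc up or down, either without increasing its cost or at random so as to preserve its expectation [21].

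The next lemma is a polyhedral form of the partition exchange theorem of Greene and Magnanti [19].

LEMMA 3. *Let $P$ be an integral base polytope containing $0$ and an integer vector $d$. Let $T_1,\dots,T_j$ partition $\{v:d(v)>0\}$. Then $d=\sum d_i$, where each $d_i\in P$ is an integer vector lying coordinatewise between $0$ and $d$, and is positive only on $T_i$. The corresponding statement holds for a partition of the negative coordinates.*

PROOF. By induction and reflection it suffices to treat two sets $T_1,T_2$. Intersect $P$ with the box spanned by $0$ and $d$, and write the result as $B(b)$. Then $b\ge0$. Put $S=\{v:d(v)<0\}$, and for $Y\subseteq S$ define
$$b_i(Y)=\min\{b(X)-d(X\cap T_i):X\cap S=Y\}.$$
These functions are submodular, with $b_i(\emptyset)=0$ and $b_i(S)=-d(T_i)$. If $X\cap S=X'\cap S=Y$, then
$$b(X)+b(X')\ge b(X\cup X')\ge d(X\cup X')\ge d(Y)+d(X\cap T_1)+d(X'\cap T_2).$$
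Hence $d|_S\in B(b_1+b_2)$, and so $d|_S=y_1+y_2$ with integer $y_i\in B(b_i)$. Let $d_i$ equal $y_i$ on $S$, $d$ on $T_i$, and zero elsewhere. ∎

**3. The algorithm.** A *network on $W$* is a capacitated digraph $N$ whose nodes include $W$. We consider flows in $N$ that are conserved outside $W$. The *boundary* of such a flow is its net inflow on $W$, and $\partial N$ denotes the polytope of all boundaries.

Fix a description of each block polytope by its equation and inequalities. We say that $P$ has a *local model of stretch $\alpha$* if the following two operations are available at every integer point $p\in P$.

(M1) Construct a network $N$ with $P-p\subseteq\partial N\subseteq\alpha(P-p)$.

(M2) Given an integer flow in $N$ with boundary $d$, draw, with high probability, an integer point $p'\in P$. For every inequality of $P$, the expected slack at $p'$ must be at most $1+1/(2\alpha)$ times the slack at $p+d/\alpha$.

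In this section we assume that all blocks have local models of a common stretch $\alpha$, and that an integer point $p_i\in P_i$ is known for each. All numbers, including $\alpha$, are polynomially bounded. Let $B$ be the product of the polytopes $q_i+h_iP_i$, and let $z\in B$ have the components $q_i+h_ip_i$.

We make two preparations. If $z(V)\neq0$, the problem is infeasible. Otherwise add an ordinary node, joined in both directions to all others by arcs of large capacity and very large cost. The initial $z$ is now the boundary of a flow within the bounds. By integrality, an optimum avoids the new arcs if and only if (1) was feasible.

Next we isolate the optimum, as in [25]. Let $U\geq1$ bound all $|f(e)|$ and $|g(e)|$. Multiply $c$ by $2U|E|M+1$, and add to each component an independent uniform number from $\{1,\dots,M\}$. An optimum for the new costs is optimal for the old ones. As a function of one cost $c(e)$, the optimal value is concave with at most $2U$ breakpoints, and two optima can differ on $e$ only at a breakpoint. So for a large polynomial $M$ the optimum $x^*$ is unique with high probability. We assume this from now on.

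*Algorithm for* (1). Repeat the following steps $O(\alpha\log m)$ times, and output the last $x$.

*Step* 1. For each block construct the network $N_i$ of (M1) at $p_i$.

*Step* 2. Find an integer $x$ minimizing $cx$ subject to $f\le x\le g$ and $(\lambda_x-z)|_{V_i}\in h_i\,\partial N_i$ for all $i$. This is an ordinary flow problem: attach each $N_i$ to $G$, with capacities multiplied by $|h_i|$, and with its arcs reversed if $h_i>0$.

*Step* 3. For each block, divide the flow in $N_i$ by $|h_i|$ and round it at random, preserving its expectation. Apply (M2) to the result, and replace $p_i$ by the point drawn. Update $z$.

THEOREM 4. *With high probability the output is $x^*$.*

PROOF. Let $\mathcal C$ consist of the $2|E|$ cost vectors $c\pm\chi_e/(2U)$. Any other integer solution costs at least one more than $x^*$, so $x^*$ is optimal for each $c'\in\mathcal C$. By linear programming duality there is a potential $\pi$, depending on $c'$, such that the affine function
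$$\Phi_{c'}(y)=\max_{y'\in B}\pi y'-\pi y$$
satisfies
$$\Phi_{c'}(\lambda_x)\le c'(x-x^*)\qquad\text{whenever } f\le x\le g. \tag{2}$$
On $B$, the function $\Phi_{c'}$ is a nonnegative combination of slacks of block inequalities. Put $\Phi=\sum_{c'\in\mathcal C}\Phi_{c'}$. Then $\Phi(\lambda_x)\le2|E|\,c(x-x^*)$ for every $x$ within the bounds. In particular, $\Phi(z)$ is polynomially bounded at the start.

By the first inclusion of (M1), Step 2 solves a relaxation of (1). Its solution therefore has $cx\le cx^*$, and so $\Phi(\lambda_x)\le0$. By (M2) the next point $z'$ satisfies
$$\mathbf E\,\Phi(z')\le\Big(1+\frac1{2\alpha}\Big)\Phi\Big(z+\frac{\lambda_x-z}{\alpha}\Big)\le\Big(1-\frac1{2\alpha}\Big)\Phi(z).$$
By Markov's inequality, with high probability $\Phi(z)<1/(2U\alpha)$ when the last iteration begins.

The second inclusion of (M1) gives $z+(\lambda_x-z)/\alpha\in B$. Hence $\Phi_{c'}(\lambda_x)\ge-\alpha\Phi(z)$ for each $c'$. Combining this with (2) and $cx\le cx^*$, we get
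$$\pm\frac{x(e)-x^*(e)}{2U}\ge-\alpha\Phi(z)>-\frac1{2U}$$
for every $e$ and both signs. Both flows are integral, so $x=x^*$. ∎

**4. Spanning trees.** A *centroid decomposition* of a tree is obtained as follows. The tree is a *cluster*. Its *centre* is a node whose removal leaves components, called *branches*, with at most half of the nodes each. The branches are decomposed in the same way. There are $O(\log m)$ levels, and the clusters of one level are disjoint.

THEOREM 5. *A tree polytope has a local model of any stretch $\alpha$ exceeding a constant times $\log m$. The network size and the times for* (M1) *and* (M2) *are $O(m\log m)$.*

PROOF. Let $F$ be the current tree, identified with its incidence vector. Take a centroid decomposition of $F$ with $\ell$ levels. Assign each nontree edge to the smallest cluster containing both its ends. Root each cluster $C$ at its centre $t$. For each $v\in C-t$ introduce two nodes $v^-,v^+$, private to $C$, and the following arcs of capacity one:

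- from the tree edge joining $v$ to its parent, to $v^-$;
- from $v^-$ to $v^+$;
- from $v^+$ to $u^-$, for each child $u$ of $v$;
- from $v^+$ to each edge assigned to $C$ that has $v$ as an end.

This defines $N$. Within a cluster, an integer flow consists of node-disjoint paths. Each starts at a tree edge, descends, and finishes at an end of a nontree edge.

Let $F'$ be another spanning tree. We show that $F'-F\in\partial N$. By Lemma 3, this vector is a sum of exchanges, one for each cluster $C$. Each exchange by itself yields a spanning tree. It adds a set $E^+$ of edges assigned to $C$ and removes a set $E^-$, necessarily of edges of $C$.

The edges of $E^+$ form a tree on the components of $C-E^-$. Root that tree at the component of $t$. Every other component has an edge of $E^-$ just above it in $C$, and an edge of $E^+$ leading towards the root. Join these two edges by the descending path inside the component. The paths are disjoint, so they form a flow. Thus $P-F\subseteq\partial N$.

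Now take an integer flow with boundary $d$. Choose a level uniformly at random. In each cluster of that level, colour the centre and the branches red or blue, independently and uniformly. Select a path if it lies in a red branch and the other end of its nontree edge is blue. Each path is selected with probability $1/(4\ell)$. For every selected path, remove its tree edge and add its nontree edge.

Within a cluster only edges of red branches, or edges joining them to $t$, are removed. So all blue nodes remain connected to $t$. Each component cut off contains its whole path, because the paths are disjoint, and it is joined by the new edge to a blue node. The result is therefore a spanning tree, with expectation $F+d/(4\ell)$. This proves $\partial N\subseteq4\ell(P-F)$. Making the change only with probability $4\ell/\alpha$ gives (M2). ∎

Theorems 4 and 5 prove Theorem 1 when every block is a tree block or an ordinary node. We use this case as a subroutine for the other. The time bound in the next lemma does not depend on $k$.

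LEMMA 6. *For polynomially bounded integer data, a linear function can be minimized over the integer points of $P(D,k)$ in a box, or their absence detected, in time $m^{1+o(1)}$ with high probability.*

PROOF. Let $w$ denote the capacities of $D$, and fix a node $r$. We may assume that the underlying graph is connected, since otherwise $P(D,k)$ is empty. Let $Q$ be its tree polytope. Call a vector $a$ on the nodes *attainable* if, for some $y\in kQ$ with $y\le w$, each edge $e$ can divide $w(e)-y(e)$ between its ends so that $r$ receives $a(r)$ and every other node $v$ receives $a(v)-k$. In that case $a$ and $w$ have the same total. Moreover, if $X\not\ni r$ is nonempty and $E[X]$ is the set of edges inside $X$, then
$$a(X)-w(E[X])\ge k|X|-y(E[X])\ge k. \tag{3}$$

*Claim.* An integer vector $d$ is in $P(D,k)$ if and only if the vectors $a_1(v)=\rho_D(\{v\})-d(v)$ and $a_2(v)=\rho_D(\overline{\{v\}})+d(v)$ are both attainable.

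If they are, then $d$ has total zero, and (3) gives the inequalities for $X$ and for $\bar X$. Conversely, let $d\in P(D,k)$. Since $d(X)\le\rho_D(X)$ for all $X$, there is an integer flow in $D$ with net inflow $d$. Reversing it gives a $k$-arc-connected digraph with in-degrees $a_1$ and out-degrees $a_2$. By Edmonds' theorem [8], this digraph has $k$ arc-disjoint spanning arborescences rooted at $r$. Let $y$ be their sum, and give the remaining capacity of each arc to its head. This attains $a_1$. The argument for $a_2$ is symmetric, and the claim follows.

Now take two copies of the incidence digraph, with arcs from edges to their ends. In each copy, the edges form a block with polytope $-w+kQ$, and the other nodes are ordinary. Add an arc from the second copy of $v$ to the first, carrying $d(v)$, with the given bounds and cost. By the claim, our problem becomes an instance of (1) with two tree blocks. ∎

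**5. Crossing submodular functions.** We next establish (M1) for connectivity polytopes. Let $p$ be an integer point of $P(D,k)$. Reversing an integer flow with net inflow $p$ yields a $k$-arc-connected digraph $H$ with $P(D,k)-p=P(H,k)$. We abbreviate this polytope to $P(H)$.

For a nonempty proper subset $X$ put $s(X)=\rho_H(X)-k$. Call $X$ *tight* if $s(X)=0$, and *co-tight* if $\bar X$ is tight. If two tight sets intersect and do not cover all nodes, their intersection and union are tight.

THEOREM 7. *In time $k^{O(1)}m\log^{O(1)}m$ one can construct a network $N$ of size $O(m\log^3m)$ with $P(H)\subseteq\partial N\subseteq\alpha P(H)$, where $\alpha=O(k\log^3m)$.*

The proof rests on three lemmas. A *shore* is a tight or co-tight set. For a shore $W$, let $H_W$ arise from $H$ by contracting $\bar W$ to one node.

LEMMA 8. (a) *If $d\in P(H)$ is positive only inside a tight set $W$, or negative only inside a co-tight set $W$, then $d$ vanishes outside $W$ and belongs to $P(H_W)$.*

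(b) *If $W_1,\dots,W_j$ are disjoint shores, and $d_i\in P(H_{W_i})$ vanishes outside $W_i$, then $\sum d_i\in P(H)$.*

PROOF. Part (a) follows from $d(W)\le0$ in the first case, and from $d(\bar W)\le0$ in the second.

For (b), put $W=W_1$, $d'=d_1$ and $d''=\sum_{i>1}d_i$. By induction, $d''\in P(H)$. We use only that $d'$ vanishes on $\bar W$ and obeys the inequalities of sets not splitting $\bar W$, and that the same holds for $d''$ and $W$. By this symmetry we may take $W$ tight.

Let $d=d'+d''$. If $X\cap W=\emptyset$, then $d(X)=d''(X)\le s(X)$. If $X\supseteq\bar W$, then $d(X)=d'(X)\le s(X)$. Otherwise
$$d(X)=d'(X\cap W)+d''(X\cup W)\le s(X\cap W)+s(X\cup W)\le s(X).\qquad∎$$

Given a set $S$ of *sources* and a set $T$ of *sinks*, not necessarily disjoint, let $P(H;S,T)$ consist of the vectors of $P(H)$ that are negative only on $S$ and positive only on $T$. For distinct nodes $a,b$, let $H^{ab}$ arise by reversing an integer flow of value $k$ from $a$ to $b$. The *piece* $(H,S,T,a,b)$ is a fresh copy of $H^{ab}$, with an arc from each source to its copy and an arc from the copy of each sink to that sink. Each of these extra arcs has the total capacity of $H$.

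LEMMA 9. *Suppose that every tight set meeting $T$ and not containing $S$ contains $b$ and avoids $a$. Then the piece $N=(H,S,T,a,b)$ satisfies $P(H;S,T)\subseteq\partial N\subseteq(2k+1)P(H;S,T)$.*

PROOF. The capacity entering $X$ in $H^{ab}$ lies between $s(X)$ and $s(X)+2k$. It equals $s(X)$ if $b\in X$ and $a\notin X$. The lower bound gives the first inclusion.

Let $d\in\partial N$; it clearly has the required signs. If $X$ is not tight, then $d(X)\le s(X)+2k\le(2k+1)s(X)$. If $X$ misses $T$ or contains $S$, then $d(X)\le0$ by the signs. Any other tight set is entered by no arc of $H^{ab}$. ∎

LEMMA 10. *Let $r$ be a node of $H$, which has $n\ge2$ nodes. In time $k^{O(1)}m\log^{O(1)}m$ one can*

(a) *find $t\neq r$ such that every tight set avoiding $r$ and $t$ has at most $(n-1)/2$ nodes;*

(b) *for any given $t$, list the maximal tight sets avoiding $r$ and $t$. These are disjoint.*

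*The same holds for co-tight sets.*

PROOF. Replace each arc of capacity $w$ by $\min(w,k)$ parallel arcs. Gabow's algorithm [16] finds, within the stated time, $k$ arc-disjoint spanning trees of the underlying graph whose union has in-degree $k$ at every node except $r$. A tight set $X\not\ni r$ spans at least $k(|X|-1)$ of their arcs. Hence it is connected in each tree. Fix one of the trees, $F$.

For (a), take the centre of a largest component of $F-r$.

For (b), take centroid decompositions of the components of $F-r-t$. For a cluster $C$ with centre $v$, contract $\bar C$ to a source. At most $k+1$ augmenting path searches find the largest tight set $X$ with $v\in X\subseteq C$, if there is one. Record it. Every tight set avoiding $r,t$ lies in the cluster of the highest centre it contains, and so lies in a recorded set. Intersecting tight sets that avoid $r$ have a tight union. Thus merging overlapping recorded sets gives the maximal ones.

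For co-tight sets, reverse all arcs. ∎

PROOF OF THEOREM 7. We describe a recursion that produces pieces; $N$ is their union. A problem $(H,S,T)$ is *covered* if each integer point of $P(H;S,T)$ is a sum of boundaries, one from each piece produced for it. Problems without sources or without sinks are discarded. A *child on a shore $W$* has the digraph $H_W$, and its sources and sinks lie in $W$.

*Problems with two roots.* Here we have distinct nodes $r,t$ such that

$$\text{every tight set meeting } T,\text{ and every co-tight set meeting } S,\text{ contains } r \text{ or } t. \tag{4}$$

Let $R(v)$ be the smallest tight set that contains $v$ and $t$ and avoids $r$. If none exists, let $R(v)$ be the whole node set. Define $R'(v)$ with $r$ and $t$ interchanged. For a sink $v$, the sets $R(v)$ and $R'(v)$ cover all nodes. Otherwise their intersection would be tight, contrary to (4).

Add to $H^{rt}$ arcs from $t$ to all nodes and from all nodes to $r$. Then $R(v)$ is the set of nodes from which $v$ is reachable. A topological order of the strong components therefore yields a sink $u$ such that at most half of the sinks have $R(v)\supsetneq R(u)$, and at most half have $R(v)\subsetneq R(u)$. Put
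$$T_1=\{v\in T:u\in R(v)\},\quad T_2=T\setminus T_1,\quad Y_1=\overline{R(u)},\quad Y_2=\overline{R'(u)}.$$
The sets $Y_1,Y_2$ are disjoint, and each is empty or co-tight. Produce the two pieces
$$(H,\ S\setminus Y_1,\ T_1,\ t,\ r)\qquad\text{and}\qquad(H,\ S\setminus Y_2,\ T_2,\ r,\ t).$$

Lemma 9 applies to the first. Indeed, let $X$ be tight, contain some $v\in T_1$, and miss a source in $R(u)$. By (4) it contains exactly one root. If that root were $t$, we would have $X\supseteq R(v)\supseteq R(u)$, a contradiction. The second piece is treated in the same way, since $u\in R'(v)$ for $v\in T_2$.

For $i=1,2$ create a child on $Y_i$ with sources $S\cap Y_i$ and sinks $T_i\cap Y_i$. One old root lies in $Y_i$, and the contracted node replaces the other, so (4) is inherited. Sinks of the first child have $R(v)\supsetneq R(u)$. Sinks of the second lie in $Y_2\subseteq R(u)$ and have $R(v)\subsetneq R(u)$. So the number of sinks is halved.

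To see that the problem is covered, split a vector by Lemma 3 according to $T_1,T_2$. Split the $i$th part again according to whether the sources lie in $Y_i$. Lemmas 8(a) and 9 and induction account for the four parts.

*Problems with one root.* We start with $S$ and $T$ equal to the whole node set, and an arbitrary root $r$. Choose a node $t\ne r$ as specified below, and do the following.

(i) For each maximal tight set $X$ avoiding $r,t$, create a child on $X$ with the sources and sinks in $X$. Delete these sinks from $T$.

(ii) For each maximal co-tight set $Y$ avoiding $r,t$, create a child on $Y$ with the sources and the remaining sinks in $Y$. Delete these sources from $S$.

(iii) What remains satisfies (4). Treat it as a problem with two roots.

The children in (i) and (ii) have the contracted node as their single root. Lemmas 3 and 8(a) again show that the problem is covered.

In a child of type (ii), every tight set meeting the sinks contains the root. Consequently no descendant of such a child is of type (i). In children of type (ii) we choose $t$ by Lemma 10(a) for co-tight sets. In all other problems with one root we choose it for tight sets. Thus every branch of the recursion consists of $O(\log m)$ steps of type (i), then $O(\log m)$ steps of type (ii), then $O(\log m)$ steps with two roots.

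Group the problems according to these three numbers of steps. There are $O(\log^3m)$ groups. Within a group, the sets of uncontracted nodes are nonempty and disjoint, and each digraph has at most two contracted nodes. After parallel arcs are merged, a group therefore has total size $O(m)$. This gives the bounds on size and time.

Finally, take one boundary from the first piece of each problem in a group. By Lemma 9, and by Lemma 8(b) applied upwards through the recursion, their sum lies in $(2k+1)P(H)$ for the original $H$. The same holds for the second pieces. Summing over the groups proves $\partial N\subseteq\alpha P(H)$. ∎

**6. Halving.** It remains to establish (M2) for connectivity polytopes. We remove one binary digit of the denominator at a time.

THEOREM 11. *Let $P=P(D,k)$, let $p$ be an integer point of $2P$, and let $m^{-O(1)}\le\epsilon\le1$. In time $(k/\epsilon)^{O(1)}m^{1+o(1)}$ one can draw, with high probability, an integer point of $P$ whose expected slack in each inequality is at most $1+\epsilon$ times the slack at $p/2$.*

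We change the odd coordinates of $p$ by $\pm1$, staying in $2P=P(2D,2k)$, until none remains. For the current $p$, let $H$, $s$, $N$ and $\alpha$ be as in §5, with $2k$ in place of $k$. Thus $2P-p=P(H)$. Arcs of capacity zero are omitted from $N$.

An *atom* is a nonempty set $A$ consisting of all nodes of $H$ in one strong component $N_A$ of $N$. Number the strong components in topological order, and let $\iota(v)$ be the number of the component of $v$. For $d\in\partial N$ we have $\iota d\ge0$. The following are equivalent: $\iota d=0$; a flow with boundary $d$ uses no arc between components; $d(A)=0$ for all atoms. We call such a vector *internal*.

By Theorem 7, $v$ is reachable from $u$ in $N$ if and only if no tight set contains $v$ and avoids $u$. So two nodes lie in the same atom exactly when no tight set separates them. An internal change keeps tight sets tight, and hence can only refine the atoms.

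*Claim.* Every atom contains an even number of odd coordinates of $p$.

PROOF. Take an integer point $y$ in the smallest face of $P$ containing $p/2$, and put $d=2y-p$. Both $d$ and a small negative multiple of $d$ lie in $P(H)$. Hence $\iota d=0$, and $p(A)=2y(A)$ for every atom $A$. ∎

Let $\ell$ be a sufficiently large integer of order $\log^2m$, and put
$$\delta=\frac1{32\ell},\qquad L=128\ell,\qquad\gamma=\frac1{\alpha L}.$$
Call $Z\subseteq A$ *linked* if, for every node set $X$ of $N_A$,
$$L\,\rho_{N_A}(X)\ge\min(|Z\cap X|,|Z\setminus X|).$$

LEMMA 12. *Let $S,T$ be disjoint subsets of an atom $A$, each of size $\nu$, and let $1\le\mu\le\nu$ be an integer. In time $|N_A|m^{o(1)}$ one can find, with high probability, either*

(a) *a node set $X$ with $\rho_{N_A}(X)<\mu$, such that $X$ and its complement each contain more than $\delta\nu$ nodes of $S\cup T$; or*

(b) *subsets $S_A\subseteq S$ and $T_A\subseteq T$, each of size $\lceil\mu/2\rceil$, whose union is linked.*

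PROOF. Call the nodes of $S\cup T$ terminals. We play $\ell$ rounds of the cut-matching game [22], [24]. In each round the terminals are bisected. Multiply the capacities by $\lceil\nu/\mu\rceil$, and compute maximum flows from each half to the other, with unit supplies and demands. If one has value less than $(1-\delta)\nu$, the sink side of a minimum cut satisfies (a).

Otherwise decompose the flows into paths, finding their endpoints by dynamic trees [27]. Add at most $2\delta\nu$ *fake* pairs to obtain a permutation of the terminals that exchanges the halves.

Start a random walk of mass one at every terminal. In each round it stays or follows the permutation, with equal probability. Let $F_v$ be the vector of masses now at $v$, indexed by origin. We bisect at the median of the projections of the $F_v$ on a random Gaussian vector. The projections can be computed without forming the $F_v$.

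We recall why the walks mix. Let $\psi$ be the sum of the squared distances of the $F_v$ from the uniform vector. A round decreases $\psi$ by one quarter of the sum of $\|F_u-F_v\|^2$ over the pairs of the permutation. Every pair straddles the median, so the projected version of that sum is at least twice the projected version of $\psi$. Projection preserves squared lengths in expectation, and with high probability enlarges none of these squared distances by more than a factor $O(\log m)$. Thus the expectation of $\psi$ falls by a factor $1-\Omega(1/\log m)$ per round. With high probability, all entries of all $F_v$ are finally at least $1/(4\nu)$.

The walks using a fake pair have total mass at most $\ell\delta\nu$. Call a terminal *good* if such walks have mass at most $1/8$ among those starting there, and also among those ending there. These masses are computed by one backward and one forward pass. At most $16\ell\delta\nu=\nu/2$ terminals are not good. Choose $S_A$ and $T_A$ uniformly among the good terminals of $S$ and $T$, and let $Z$ be their union. A terminal is chosen with probability at most $2\mu/\nu$.

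Trace the walks along the flow paths. For an arc of original capacity $w\ge1$, let the *load* of $v$ be the mass of walks starting at $v$ that use the arc, plus the mass of walks ending at $v$ that use it. Each load is at most 2, and their sum is at most $2\ell\lceil\nu/\mu\rceil w$. So the expected total load of $Z$ is at most $8\ell w$. By Chernoff's bound, with high probability it is at most $16\ell w$ on every arc.

Suppose that $X$ contains at most $\nu$ terminals. Each $v\in Z\cap X$ receives mass at least $1/4$ from terminals outside $X$, of which at least $1/8$ uses no fake pair. Hence $16\ell\rho_{N_A}(X)\ge|Z\cap X|/8$. If $X$ contains more than $\nu$ terminals, apply the same argument to the walks starting in $Z\setminus X$. ∎

LEMMA 13. *For some of the atoms $A$, let $S_A,T_A\subseteq A$ be disjoint nonempty sets of equal size whose union $Z_A$ is linked. Let $m^{-O(1)}\le\eta\le\gamma/2$. With $O(\eta^{-2}\log m)$ applications of Lemma 6, one can draw an internal vector $d\in P(H)$, with entries in $\{0,\pm1\}$ and support in $\bigcup Z_A$, such that*

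(a) $\mathbf E\,(s(X)-d(X))\le(1+\eta/\gamma)s(X)$ *for every nonempty proper subset $X$;*

(b) *each $\xi_A=d(T_A)/|T_A|$ satisfies $|\mathbf E\,\xi_A|\le\eta$ and $\mathbf E\,\xi_A^2\ge\gamma^2/4$.*

PROOF. By Theorem 7, the maximum flow in $N$ from $\bar X$ to $X$ has value at most $\alpha s(X)$. Restrict a minimum cut to the disjoint networks $N_A$. Linkedness gives
$$\sum_A\min(|Z_A\cap X|,|Z_A\setminus X|)\le s(X)/\gamma.$$
Thus any vector $y$ supported on $\bigcup Z_A$, with $y(A)=0$ for all atoms, satisfies
$$|y(X)|\le\|y\|_\infty\,s(X)/\gamma. \tag{5}$$

Let $Q$ be the set of internal vectors of $P(H)$ supported on $\bigcup Z_A$, with entries in $[-1,1]$. It is the face $\iota d=0$ of the intersection of $P(H)$ with a box, so it is integral. We can optimize over $Q$ by Lemma 6, adding a large multiple of $\iota$ to the objective. Toss a fair coin for the sign in
$$d^*=\pm\gamma\sum_A\Big(\sum_{v\in T_A}\chi_v-\sum_{v\in S_A}\chi_v\Big).$$
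By (5), $d^*\in Q$.

Apply the multiplicative weights method [1] to the constraints $\pm(d(v)-d^*(v))\le0$. Their left sides lie in $[-2,2]$ on $Q$. Every nonnegative combination of them is satisfied by $d^*$, and hence by an optimal integer point of $Q$. Polynomial precision in the weights suffices. After $O(\eta^{-2}\log m)$ optimizations, the method gives integer points of $Q$ whose average is within $\eta$ of $d^*$ in every coordinate. Let $d$ be one of them, chosen uniformly.

Then $\|\mathbf E\,d\|_\infty\le\eta$. This gives (a) by (5), and also the first part of (b). Given the coin, the mean of $\xi_A$ has absolute value at least $\gamma-\eta$, which gives the second part. ∎

These moves make the slack of a small cut perform a random walk. The walk cannot continue for long without producing a much smaller cut, and eventually an atom splits.

PROOF OF THEOREM 11. Put
$$J=\lceil\sqrt{\log_2m}\,\rceil,\quad\Gamma=2^J,\quad\beta_j=\tfrac12(\delta/2)^j,\quad\beta=\beta_J,\quad\Lambda=\Gamma/\beta,$$
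$$\theta=12J\Lambda,\qquad\Delta=\lceil32J(\theta+1)^2/\gamma^2\rceil.$$
Then $\Gamma^J\ge m$, $\Lambda=m^{o(1)}$ and $\Delta=k^{O(1)}m^{o(1)}$.

The procedure runs for $O(\beta^{-1}\log m)$ *epochs* of $J\Delta$ *moves* each. Let $I$ be the total number of moves, and put $\eta=\epsilon\gamma/(2I)$. A move recomputes $H$ and $N$, selects sets $S_A,T_A$ of odd nodes, and adds to $p$ the vector of Lemma 13. A coordinate that has become even is never changed again.

Consider an atom at the start of an epoch, with $n_0>0$ odd nodes. It is *finished* once no current atom contains more than $(1-\beta)n_0$ of those that are still odd. Until then, let $A$ be the unique current atom that does. Among the descendants of the original atom, only $A$ takes part in moves during this epoch.

The work on the atom passes through *stages* $j=0,1,\dots$. Stage $j$ has a fixed subset $X$ of the original atom, with two properties.

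(I) When the stage begins, at least $\beta_jn_0$ odd nodes of $A$ lie in $X$, and at least as many as $\beta_jn_0$ lie outside $X$.

(II) From then on, $p(X)$ never exceeds its value at that moment by more than $n_0/\Gamma^j$.

By the Claim, $n_0$ is even. For stage 0, let $X$ be half of the odd nodes.

In stage $j$ put
$$\nu=\lceil\beta_jn_0/2\rceil,\qquad\mu=\min(\nu,\lceil n_0/\Gamma^{j+1}\rceil).$$
While the atom is unfinished, fewer than $\beta n_0$ of its odd nodes have become even or left $A$. For $j<J$ we have $\beta\le\beta_j/2$. So we can choose sets $T\subseteq A\cap X$ and $S\subseteq A\setminus X$ of $\nu$ odd nodes each. Apply Lemma 12 to them. If it returns $S_A,T_A$, use these in the move.

If it returns a cut $X'$, begin stage $j+1$ with $X=X'\cap A$, and try again. Property (I) holds because $\delta\nu\ge\beta_{j+1}n_0$. For (II), the total of all changes up to any later time is an internal vector of the present $P(H)$. It can be routed within the strong components of the present $N$. Its value on $X$ is therefore at most
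$$\rho_{N_A}(X')\le\mu-1\le n_0/\Gamma^{j+1}.$$
In stage $J-1$ we have $\mu=1$, and no cut can be returned because $N_A$ is strongly connected. So there are at most $J$ stages.

*Claim.* Given the past, a stage ends within $\Delta$ moves with probability at least $1-1/(2J)$. (Finishing the atom, or a failure, also ends the stage.)

To prove this, let $M$ be the sum of the values $\xi_A$ since the stage began. A move changes $p(X)$ by $\lceil\mu/2\rceil\xi_A$. By (II) and the choice of $\mu$, we have $M\le2\Lambda$ at all times. Stop when the stage ends, when $M\le-\theta$, or after $\Delta$ moves, whichever comes first.

At the stopping time, $\mathbf E\,M\ge-\eta\Delta\ge-1$. Hence the probability of stopping with $M\le-\theta$ is at most $(2\Lambda+1)/\theta\le1/(4J)$.

Before stopping, $|M|\le\theta$. By Lemma 13(b), each move raises the expectation of $M^2$ by at least $\gamma^2/4-2\eta\theta\ge\gamma^2/8$. Since $M^2\le(\theta+1)^2$ throughout, the expected number of moves is at most $8(\theta+1)^2/\gamma^2$. The probability of reaching $\Delta$ moves is thus at most $1/(4J)$. The claim follows.

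So in each epoch, each atom is finished with probability at least $1/2$, unless a failure occurs. For a fixed node, the number of odd nodes in its atom never increases, and it falls by a factor $1-\beta$ in each successful epoch. After $O(\beta^{-1}\log m)$ epochs it is zero with high probability. The subroutines are called only polynomially often, so with high probability none of them fails. We output $p/2$, or declare failure if an odd coordinate remains.

By Lemma 13(a), every expected slack has grown by a factor at most
$$(1+\eta/\gamma)^I\le e^{\epsilon/2}\le1+\epsilon.$$
Both $I$ and $1/\eta$ are $(k/\epsilon)^{O(1)}m^{o(1)}$. The time bound follows from Lemmas 6, 12 and 13 and Theorem 7. ∎

PROOF OF THEOREM 1. Find an integer point in each connectivity polytope by Lemma 6, and report infeasibility if one is empty. Choose any spanning tree for each tree block. Let $\alpha=O(k\log^3m)$ be a power of two that is large enough for Theorems 5 and 7. These theorems give (M1) for all blocks, and (M2) for tree blocks.

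For (M2) in a connectivity block $P=P(D_i,k_i)$, observe that $\alpha p+d$ is an integer point of $\alpha P=P(\alpha D_i,\alpha k_i)$. Apply Theorem 11 successively to $\frac\alpha2P,\frac\alpha4P,\dots,P$, with $\epsilon=1/(4\alpha\log_2\alpha)$. This gives an integer point of $P$. Its expected slacks are at most $e^{1/(4\alpha)}\le1+1/(2\alpha)$ times those at $p+d/\alpha$. Every connectivity parameter that occurs is at most $\alpha k$, and all numbers remain polynomially bounded.

One iteration of the algorithm of §3 therefore takes time $k^{O(1)}m^{1+o(1)}$. There are $O(\alpha\log m)$ iterations, and Theorem 4 completes the proof. ∎
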